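# Random effects model-free sufficient dimension reduction: $2d$ observations per cluster are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In random effects sufficient dimension reduction (SDR), each cluster has its own $d$-dimensional central subspace, drawn from a distribution on the Grassmann manifold. Existing theory uses parametric models for this distribution and for the data within a cluster, and it assumes identifiability. In this article, we remove both models and determine how large the clusters must be. For exogenous predictors with a positive density, we prove that $2d$ observations per cluster identify the entire random effects distribution. This holds for any number of predictors, and each cluster may have its own unknown link, provided the links are independent of the subspaces. With $2d-1$ observations, neither the overall fixed effect central subspace nor the structural dimension is identified. If the links may depend on the subspaces, then $2d$ observations still identify the null sets of the distribution, and no bounded cluster size can guarantee more. The proof is constructive. It yields root-$n$ estimators of the fixed effect central subspace and the random effects covariance, an asymptotically optimal predictor for new clusters, and a minimax optimal estimator of the distribution itself. For predictors supported on a ball, we prove a dichotomy: given the link, either $2d$ observations suffice or no finite number does.

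## 1 Introduction

Sufficient dimension reduction (SDR) replaces a vector of predictors by its projection on the central subspace, the smallest subspace that retains all regression information about the response. Much of its appeal is that this subspace can be recovered without a model for the response, for example by sliced inverse regression (Li, 1991), forward regression (Xia et al., 2002), Fourier methods (Zhu and Zeng, 2006) or semiparametric estimating equations (Ma and Zhu, 2012).

For clustered data, most SDR methods target one subspace shared by all clusters (e.g., Bi and Qu, 2015; Hui and Nghiem, 2022), as does recent work on multitask learning (Cai et al., 2026). Nghiem and Hui (2024) proposed instead to treat the central subspace itself as a random effect. They generate it from a normal distribution on a tangent space of the Grassmann manifold, and embed it in the normal principal fitted components model of Cook and Forzani (2008). They prove consistency for bounded cluster sizes, under conditions that include identifiability. Their discussion leaves open whether moment-based methods can accommodate such random effects. It also raises inference, prediction and varying structural dimensions as open problems.

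Behind the first of these lies a basic question. Without a model, does a large number of small clusters determine the distribution of the central subspaces at all? No single small cluster can estimate its own subspace, and the theory of grouped mixtures is discouraging. A nonparametric mixture with $L$ components requires $2L-1$ observations per group in general (Vandermeulen and Scott, 2019), whereas a random effects distribution may have a continuum of components.

Positive results exist for random coefficient models with a specified link, such as linear, threshold and logit models (Beran and Hall, 1992; Fox et al., 2012; Gautier and Kitamura, 2013; see also Gaillac and Gautier, 2021). With an unknown link, Auder et al. (2018) recover the directions in a finite mixture of binary regressions, and Chernozhukov et al. (2019) recover moments of random coefficients up to scale in choice models. To our knowledge, there is no result for a random subspace of general dimension with unrestricted links.

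In this article, we show that the answer is yes, and that the required cluster size is exactly twice the structural dimension. The key step is a statistic computed from $2d$ observations of one cluster. For any smooth function $\chi$ on the Grassmann manifold, it is unbiased for $\chi$ at that cluster's central subspace, up to a positive factor that does not depend on $\chi$. Thus moments of every order are available from the same $2d$ observations, even when the number of predictors is much larger than $2d$.

Transforming the response by its characteristic function is a standard device in SDR (Zhu and Zeng, 2006; Yin and Li, 2011). The new ingredient is a Fourier multiplier that acts on $d$ observations jointly, through the subspace spanned by their $d$ frequencies.

Section 2 formulates the problem, and Section 3 constructs the statistic and establishes the threshold. Section 4 develops the asymptotic theory for estimation and prediction. Section 5 treats bounded predictors, varying structural dimensions and cluster-dependent predictors, while Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

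## 2 Model-free random effect central subspaces

Fix $1\le d<p$. We observe $n$ independent and identically distributed clusters, where cluster $i$ consists of responses $y_{ij}\in\mathbb R$ and predictors $X_{ij}\in\mathbb R^p$ for $j=1,\dots,m$. Each cluster carries an unobserved random pair $(K_i,\Gamma_i)$. Here $\Gamma_i\in\mathbb R^{p\times d}$ satisfies $\Gamma_i^\top\Gamma_i=I_d$, and the *link* $K_i$ is a jointly measurable random Markov kernel from $\mathbb R^d$ to $\mathbb R$. Given this pair and the predictors, the responses are independent with

$$
y_{ij}\sim K_i(\Gamma_i^\top X_{ij},\,\cdot\,),\qquad j=1,\dots,m. \tag{1}
$$

Equation (1) restates the SDR assumption $y_{ij}\perp X_{ij}\mid\Gamma_i^\top X_{ij}$ within a cluster. The response may be discrete or continuous, and the link need not be smooth.

Write $[\Xi]$ for the column space of a matrix $\Xi$, $P_S$ for the orthogonal projection on a subspace $S$, and $P_i=P_{[\Gamma_i]}$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert norm. The Grassmann manifold $\mathrm{Gr}(p,d)$ carries the distance $\|P_S-P_{S'}\|$.

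The cluster-specific central subspace $S_i$ is the smallest subspace $S$ such that $K_i(\Gamma_i^\top x,\cdot)$ is almost everywhere a function of $P_Sx$. It always exists (Lemma S1.1). It is contained in $[\Gamma_i]$, and we denote its dimension by $d_i\le d$. We use the following conditions.

**Condition C1.** The predictors $(X_{i1},\dots,X_{im})$ are independent of $(K_i,\Gamma_i)$ and have an almost everywhere positive joint density.

**Condition C2.** Almost surely $d_i=d$, and $K_i$ is independent of $S_i$.

Condition C1 allows dependence among the predictors of a cluster, and it involves no linearity or constant variance condition. The independence in Condition C2 holds when all clusters share one unknown link. It also allows the shape of the link to vary freely between clusters.

Under Condition C2, the *random effects distribution* $\mu$ is the law of $S_i$ on $\mathrm{Gr}(p,d)$. It is completely unrestricted. We summarize it by two parameters. The *fixed effect central subspace* $S_0$ is the extrinsic mean (Bhattacharya and Patrangenaru, 2003), that is, the span of the $d$ leading eigenvectors of $E(P_i)$. With $P_0=P_{S_0}$, the *random effects covariance* is

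$$
\Sigma=d^{-1}E\{(I_p-P_0)P_iP_0P_i(I_p-P_0)\}. \tag{2}
$$

If $S_i$ is the image of a small tangent vector $V_i$ under the exponential map at $S_0$, then the matrix inside the expectation is $V_iV_i^\top+O(\|V_i\|^4)$. So (2) agrees to leading order with the covariance matrix of Nghiem and Hui (2024).

We call a quantity *identified* if it takes the same value in any two models that satisfy the stated conditions and give the same distribution to the data of a cluster.

## 3 Identification from $2d$ observations

### 3.1 An unbiased statistic

Let $\mathcal H$ be the real $L^2$ space of the standard normal distribution, and let $\Phi(y)\in\mathcal H$ be the function $s\mapsto\cos(sy)+\sin(sy)$. Then $\langle\Phi(y),\Phi(y')\rangle=e^{-(y-y')^2/2}$. The expectation of $\Phi(y_1)\otimes\cdots\otimes\Phi(y_k)$ determines the characteristic function, and hence the law, of $(y_1,\dots,y_k)$. For $X=(x_1,\dots,x_d)\in\mathbb R^{p\times d}$, define

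$$
g_i(z)=\int\Phi(y)K_i(z,dy),\qquad f_i(x)=g_i(\Gamma_i^\top x),\qquad F_i(X)=f_i(x_1)\otimes\cdots\otimes f_i(x_d).
$$

All three have norm at most one, and $F_i$ depends on $X$ only through $\Gamma_i^\top X$.

A function on $\mathbb R^{p\times d}$ is *invariant* if it is unchanged by left multiplication by orthogonal matrices. A *window* is a real invariant Schwartz function $\psi$ that vanishes on matrices of rank less than $d$. A bounded real function $\chi$ on $\mathrm{Gr}(p,d)$ is *admissible* if $\chi([\Xi])\psi(\Xi)$, extended by zero, is a Schwartz function. Our main windows are

$$
\psi_\infty(\Xi)=\exp\big[-\|\Xi\|^2-\operatorname{tr}\{(\Xi^\top\Xi)^{-1}\}\big],\qquad
\psi_r(\Xi)=\det(\Xi^\top\Xi)^r e^{-h\|\Xi\|^2/2},
$$

where $r\ge1$ is an integer and $h>0$. Every smooth $\chi$ is admissible for $\psi_\infty$. Every polynomial of degree at most $r$ in the entries of $P_S$ is admissible for $\psi_r$ (see Section S1).

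Given a window and an invariant probability density $\omega$ on $\mathbb R^{p\times d}$, set

$$
\kappa_\chi(X)=\frac1{(2\pi)^{pd}}\int\chi([\Xi])\psi(\Xi)e^{\mathrm i\langle\Xi,X\rangle}d\Xi,
\qquad
w_i=\int\|(\kappa_1*F_i)(T)\|^2\omega(T)\,dT. \tag{3}
$$

Here $\kappa_1$ corresponds to $\chi\equiv1$ and $*$ denotes convolution. The kernel $\kappa_\chi$ is real because $\chi\psi$ is real and even. We call $w_i$ the *signal strength* of cluster $i$.

**Lemma 3.1.**

(a) For every admissible $\chi$, we have $\kappa_\chi*F_i=\chi([\Gamma_i])\,(\kappa_1*F_i)$.

(b) The signal strength is at most $\|\kappa_1\|_{L^1}^2$ and is a function of $K_i$ alone.

(c) Suppose that $\omega>0$ and that $\psi>0$ on matrices of full rank. Then $w_i>0$ if and only if $d_i=d$. More generally, the same construction with $k\le d$ columns gives a positive signal strength if and only if $d_i\ge k$.

Part (a) is the central identity. Whatever the link, the multiplier $\chi([\Xi])$ acts on $F_i$ as multiplication by the number $\chi([\Gamma_i])$.

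To turn it into a statistic, let $\mathbf X_i=(X_{i1},\dots,X_{id})$ and $\mathbf X_i'=(X_{i,d+1},\dots,X_{i,2d})$, and let $q$ be their joint density. Define

$$
H_i(\chi)=\frac{\exp\{-\frac12\sum_{j=1}^d(y_{ij}-y_{i,d+j})^2\}}{q(\mathbf X_i,\mathbf X_i')}\int\kappa_\chi(T-\mathbf X_i)\,\kappa_1(T-\mathbf X_i')\,\omega(T)\,dT. \tag{4}
$$

**Proposition 3.1.** Assume Condition C1 and $m\ge2d$. For every admissible $\chi$, the statistic $H_i(\chi)$ is integrable and

$$
E\{H_i(\chi)\mid K_i,\Gamma_i\}=w_i\,\chi([\Gamma_i]). \tag{5}
$$

The count $2d$ has a simple interpretation. It takes $d$ frequencies of the regression to span its central subspace. Their phases can cancel when clusters are averaged, and the second set of $d$ observations prevents this by turning the signal into a square.

### 3.2 The required cluster size

**Theorem 3.1 (sufficiency).** Assume Condition C1 and $m\ge2d$.

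(a) The largest $k$ with $\Pr(d_i=k)>0$ is identified.

(b) For every Borel set $A\subset\mathrm{Gr}(p,d)$, it is identified whether $\Pr(S_i\in A)>0$.

(c) Under Condition C2, the distribution $\mu$ is identified. With $\psi=\psi_\infty$ and $\omega>0$, every smooth $\chi$ satisfies

$$
\int\chi\,d\mu=\frac{E\{H_i(\chi)\}}{E\{H_i(1)\}}. \tag{6}
$$

**Theorem 3.2 (necessity).** Let $m\le2d-1$, and fix any predictor distribution satisfying Condition C1. For each of the following statements, there are two models with binary responses that satisfy it and give the same distribution to the data.

(a) Both models satisfy Condition C2 and have the same distribution of links. Their fixed effect central subspaces are unique, and the largest principal angle between them is $\pi/2$.

(b) Both models satisfy Condition C2 and have the same non-random link. Their random effects distributions have disjoint supports.

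(c) Every cluster has $d_i=d$ in one model, and every cluster has $d_i<d$ in the other.

The threshold is therefore exactly $2d$ for every $p>d$. By Theorem 3.2(b), knowing the link would not lower it.

Parts (a) and (b) of Theorem 3.1 place no restriction on the joint law of $(K_i,\Gamma_i)$. The next result shows that, in this generality, the null sets are all that can be guaranteed.

**Proposition 3.2.** Fix any $m$ and any predictor distribution satisfying Condition C1. Let $\mu$ and $\mu'$ be distributions on $\mathrm{Gr}(p,d)$ with the same null sets. Then there are two models, with $S_i\sim\mu$ and $S_i\sim\mu'$ respectively, that give the same distribution to the data.

## 4 Asymptotic theory

Throughout this section $n\to\infty$ while $m\ge 2d$ stays fixed. The density $q$ is known unless stated otherwise. Let $\varphi_h$ be the density of a $p\times d$ matrix with independent $N(0,h)$ entries.

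### 4.1 The fixed effect central subspace and the covariance

**Condition C3.** There are $c_0,c_1>0$ such that $q(X,X')\ge c_0\exp\{-c_1(\|X\|^2+\|X'\|^2)\}$.

This condition holds for normal, normal mixture and multivariate $t$ predictors. Take $\psi=\psi_r$ and $\omega=\varphi_h$ with $h<1/(6c_1)$. For a polynomial $\chi$, the integral in (4) is then a polynomial times a Gaussian function. We estimate $\mu(\chi)=\int\chi\,d\mu$ by

$$
\widetilde\mu(\chi)=\sum_{i=1}^nH_i(\chi)\Big/\sum_{i=1}^nH_i(1).
$$

Taking $r=2$ estimates the first two moments of $P_i$. Substituting these into the definitions of Section 2 gives estimators $\widehat P_0$ and $\widehat\Sigma$.

**Theorem 4.1.** Assume Conditions C1–C3. For each polynomial $\chi$ of degree at most $r$, the statistic $H_i(\chi)$ is bounded and

$$
\sqrt n\,\{\widetilde\mu(\chi)-\mu(\chi)\}\ \Rightarrow\ N\left(0,\ \frac{\operatorname{Var}\{H_i(\chi)-\mu(\chi)H_i(1)\}}{\{E(w_i)\}^2}\right).
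$$

If the $d$th and $(d+1)$th eigenvalues of $E(P_i)$ differ, then $\sqrt n(\widehat P_0-P_0,\widehat\Sigma-\Sigma)$ has a centered normal limit. If $q$ is normal and its unknown mean and covariance are replaced by their sample versions, both conclusions hold with modified variances.

### 4.2 The random effects distribution

We next estimate $\mu$ itself. The loss is the Wasserstein distance $W_1(\mu,\mu')=\sup_{\chi\in\mathcal L}|\mu(\chi)-\mu'(\chi)|$, where $\mathcal L$ is the set of 1-Lipschitz functions that vanish at a fixed point of $\mathrm{Gr}(p,d)$.

Take $\psi=\psi_\infty$ and $\omega=\varphi_1$. Fix a smooth radial function $\zeta:\mathbb R^{p\times d}\to[0,1]$ that is supported in the unit ball and has $\zeta(0)=1$. For $R\ge1$ and any Lipschitz $\chi$, put $\kappa_\chi^R(X)=\kappa_\chi(X)\zeta(X/R)$. Define $H_i^R(\chi)$ as in (4), but with the kernels $\kappa_\chi^R,\kappa_1^R$ and with the integral restricted to $\|T\|\le R$. Let $\widehat\nu(\chi)=n^{-1}\sum_iH_i^R(\chi)$, and let $\widehat\mu_R$ minimize

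$$
\sup_{\chi\in\mathcal L}|\widehat\nu(\chi)-\widehat\nu(1)\mu'(\chi)| \tag{7}
$$

over probability measures $\mu'$.

For a fixed predictor distribution, let $\mathcal M(w_0)$ be the class of models that satisfy Conditions C1–C2 and have $E(w_i)\ge w_0>0$. Let $q_R$ be the infimum of $q(X,X')$ over $\|X\|,\|X'\|\le2R$.

**Theorem 4.2.** There are positive constants $C,c,w_*,R_*$, depending only on $p$, $d$ and $\zeta$, with the following properties.

(a) For every $R\ge1$ with $q_R>0$,

$$
\sup_{\mathcal M(w_0)}E\,W_1(\widehat\mu_R,\mu)\le\frac C{w_0}\left(\frac1R+\frac1{q_R\sqrt n}\right).
$$

(b) If $w_0\le w_*$, $R\ge R_*$ and $\Pr(\max_{i,j}\|X_{ij}\|\ge R)\le1/2$, then every estimator $\widehat\mu$ satisfies

$$
\sup_{\mathcal M(w_0)}E\,W_1(\widehat\mu,\mu)\ge\frac c{mR}.
$$

**Corollary 4.1.** Suppose the predictors are independent with a common density $q_0$, and that for some $b,\beta>0$,

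$$
b^{-1}e^{-b\|x\|^\beta}\le q_0(x)\le b\,e^{-\|x\|^\beta/b}.
$$

For every fixed $m\ge2d$ and $w_0\le w_*$,

$$
\inf_{\widehat\mu}\sup_{\mathcal M(w_0)}E\,W_1(\widehat\mu,\mu)\asymp(\log n)^{-1/\beta}.
$$

This rate is also attained, in probability, when $q$ is replaced by an estimator with uniform error $O_p(n^{-\delta})$ for some $\delta>0$.

For these designs, the attainable resolution on the Grassmann manifold is the reciprocal of the range of the observed predictors. For normal predictors it is $(\log n)^{-1/2}$. The lower bound uses a single non-random link, so not knowing the links costs nothing in the rate. Raising the cluster size from $2d$ to any larger fixed number does not improve the rate either.

### 4.3 Prediction

Suppose $m=2d+k$ with $k\ge1$, and that a new cluster supplies $k$ observations $Z$. We wish to predict its projection matrix $P$ under the loss $\|\widehat P-P\|^2$. An oracle who knows the model would use the projection $P^*$ on $d$ leading eigenvectors of $E(P\mid Z)$.

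Let $Z_i$ be the last $k$ observations of cluster $i$. Let $U_i$ be the symmetric matrix obtained by applying $H_i$ to the entries of $P_S$, with the choices of Section 4.1 and $r=1$. Average the $U_i$ over the $k_n$ clusters whose $Z_i$ are nearest to $Z$, sharing weight equally among ties. Let $\widehat P$ be the projection on $d$ leading eigenvectors of this average.

**Theorem 4.3.** Assume Conditions C1–C3, a non-random link, and independent and identically distributed predictors. If $k_n\to\infty$ and $k_n/n\to0$, then

$$
E\|\widehat P-P\|^2-E\|P^*-P\|^2\to0.
$$

This is an empirical Bayes rule in the sense of Robbins (1956). It attains the oracle risk without estimating the link or the random effects distribution.

## 5 Extensions

### 5.1 Bounded predictors

Suppose now that the predictors are independent of $\Gamma_i$, with a joint density that is positive on $\mathcal B^m$ and zero elsewhere. Here $\mathcal B$ is the open ball of radius $\rho$ about the origin. Let the link be non-random, and write $g=g_i$. We call $v\in\mathbb R^d\setminus\{0\}$ a *polynomial direction* if, for some $N$, the equation $(v^\top\nabla)^Ng=0$ holds weakly on $\{\|z\|<\rho\}$.

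**Theorem 5.1.**

(a) If the link has no polynomial direction and $m\ge2d$, then every model with a non-random link that gives the same distribution to the data has the same law of $[\Gamma_i]$.

(b) If the link has a polynomial direction, then for every $m$ there are two models with this link that give the same distribution to the data, but whose laws of $[\Gamma_i]$ have disjoint supports.

For example, when $d=1$, two observations per cluster suffice if the unknown link happens to be logistic or probit, however small the ball. No cluster size suffices for a linear probability model.

### 5.2 Varying structural dimensions

When the errors are additive, Condition C2 can be dropped entirely.

**Proposition 5.1.** Assume Condition C1 and $y_{ij}=r_i(\Gamma_i^\top X_{ij})+\epsilon_{ij}$. Suppose that the functions $r_i$ are real analytic, and that the pair $(r_i,\Gamma_i)$ has an arbitrary law. Suppose also that the errors are independent of each other and of all other variables, with a common unknown law whose characteristic function has no zeros. If $m\ge2d$, then the law of $S_i$ on $\bigcup_{k=0}^d\mathrm{Gr}(p,k)$ is identified.

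In particular, the distribution of the cluster-specific structural dimension is identified. The proof compares observations with nearly equal predictors, a device from panel data econometrics (Evdokimov, 2010; Hoderlein and White, 2012).

### 5.3 Cluster-dependent predictors

The model of Nghiem and Hui (2024) does not satisfy Condition C1, because its predictors have arbitrary cluster means and depend on $\Gamma_i$. The following result covers both features.

**Proposition 5.2.** Let $\alpha_i\in\mathbb R^p$ be arbitrary. Let $\epsilon_{ij}\sim N_p(0,\Delta)$ be independent of each other and of the random effects, where $\Delta$ is positive definite and unknown.

(a) Suppose $X_{ij}=\alpha_i+\epsilon_{ij}$, and that (1) holds with $\epsilon_{ij}$ in place of $X_{ij}$. Then the three identification statements of Theorem 3.1 hold for $m\ge2d+2$.

(b) Suppose instead that $X_{ij}=\alpha_i+\Gamma_iv(y_{ij})+\epsilon_{ij}$. Let the $y_{ij}$ be independent and identically distributed, and independent of $\Gamma_i$ and the errors. Let $v$ be an unknown continuous function such that $v(y_{ij})$ is not confined to an affine hyperplane of $\mathbb R^d$. If $m\ge d+1$, then $\Delta$ and the law of the central subspace $\Delta^{-1}[\Gamma_i]$ are identified.

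Part (b) is the random effects principal fitted components model with an arbitrary random effects distribution. Its normal errors can be removed by deconvolution, which is why fewer observations suffice.

## 6 Discussion

Random effects SDR does not need a parametric model. The cluster size it requires is $2d$, whatever the number of predictors and however complex the links or the random effects distribution. At this size, the fixed effect central subspace and the random effects covariance can be estimated at the parametric rate.

The results have limits. Responses are conditionally independent within a cluster, so serially correlated errors are not covered. The threshold $2d$ is a worst case over links, and we have not shown that the sizes in Propositions 5.1 and 5.2 are minimal. The root-$n$ theory requires the predictor density to be known or normal. Finally, the constants depend on $p$ and $d$, and we have not studied finite sample performance. Finding how the required number of clusters grows with $p$ is a natural next problem.

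---

# Supplementary Materials

## S1 Background and auxiliary results

We omit the cluster index where possible. The Fourier transform is $\widehat\kappa(\Xi)=\int\kappa(X)e^{-\mathrm i\langle\Xi,X\rangle}dX$, extended to tempered distributions. The vectors $e_1,e_2,\dots$ form the standard basis, and $(A;D)$ denotes the matrix $A$ stacked above $D$.

**Admissibility.** On matrices of full rank, $P_{[\Xi]}=\Xi(\Xi^\top\Xi)^{-1}\Xi^\top$. Hence $\det(\Xi^\top\Xi)P_{[\Xi]}$ is a polynomial in $\Xi$. It follows that $\chi([\Xi])\det(\Xi^\top\Xi)^r$ is a polynomial whenever $\chi$ has degree at most $r$. This polynomial vanishes on rank-deficient matrices because $\chi$ is bounded.

For smooth $\chi$, each derivative of $\chi\psi_\infty$ is bounded by $\psi_\infty$ times a polynomial in $\|\Xi\|$ and $\|(\Xi^\top\Xi)^{-1}\|$. It therefore vanishes faster than any power, both at infinity and at the rank-deficient matrices. So $\chi\psi_\infty$ is a Schwartz function.

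For $a\in\mathcal H$, let $f_a=\langle f,a\rangle$, and let $\Lambda$ be the union of the supports of the distributions $\widehat f_a$. The next lemma is a form of Liouville's theorem.

**Lemma S1.1.** The central subspace exists and equals the span of $\Lambda$.

*Proof.* The value $f(x)$ determines the conditional law of the response. It thus suffices to show that $f$ is almost everywhere a function of $P_Sx$ if and only if $\Lambda\subset S$.

If $f$ is such a function, then $(v^\top\xi)\widehat f_a=0$ for all $v\perp S$, so $\Lambda\subset S$.

Conversely, let $\Lambda\subset S$ and $v\perp S$. Choose a Schwartz function $\eta$ on $\mathbb R$ with $\widehat\eta=1$ near zero. For $\delta>0$, the multiplier $\widehat\eta(v^\top\xi/\delta)$ equals one on a neighborhood of $S$. Hence $f_a(x)=\int f_a(x-tv)\,\delta\eta(\delta t)\,dt$ almost everywhere, and

$$
\|f_a(\cdot+v)-f_a\|_{L^\infty}\le\delta\,\|f_a\|_{L^\infty}\|\eta'\|_{L^1}.
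$$

Letting $\delta\to0$ shows that $f_a$ is invariant under translation by $v$. Fubini's theorem and the separability of $\mathcal H$ complete the proof. ∎

The second lemma supplies the lower bounds in Theorems 4.2 and 5.1. Put

$$
\Gamma_\theta=(e_1,\dots,e_{d-1},\ e_d\cos\theta+e_{d+1}\sin\theta).
$$

**Lemma S1.2.** Let the link be non-random, and suppose that on $\{\|z\|<R\}$ the function $g(z)$ is almost everywhere a polynomial of degree at most $N$ in $z_d$. Set $L=mN+1$. Consider two models with $\Gamma=\Gamma_\theta$. In the first, $\theta$ is uniform on the grid $\{2\pi l/L:l=1,\dots,L\}$. In the second, the grid is shifted by $\pi/(2L)$.

For almost all predictor values of norm less than $R$, the responses have the same conditional law in both models. The supports of the two laws of $[\Gamma]$ are at distance at least $\sqrt2/L$.

*Proof.* For such predictors, $\bigotimes_{j=1}^mg(\Gamma_\theta^\top x_j)$ is a trigonometric polynomial in $\theta$ of degree less than $L$. Its average over either grid is its constant coefficient, and this average determines the conditional law.

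For the second claim, $\|P_{[\Gamma_\theta]}-P_{[\Gamma_{\theta'}]}\|=\sqrt2|\sin(\theta-\theta')|$. If $\theta$ and $\theta'$ come from different grids, their difference is at least $\pi/(2L)$ away from $\pi\mathbb Z$. Finally, $\sin\{\pi/(2L)\}\ge1/L$. ∎

## S2 Proofs and derivations

### S2.1 Proof of Lemma 3.1

(a) Let $\kappa=\kappa_\chi-\chi([\Gamma])\kappa_1$. Push the finite signed measure $\kappa(X)dX$ forward under $X\mapsto\Gamma^\top X$. The Fourier transform of the image measure at $A\in\mathbb R^{d\times d}$ is $\widehat\kappa(\Gamma A)$.

If $A$ is invertible, this is zero because $[\Gamma A]=[\Gamma]$. If $A$ is singular, it is zero because the window vanishes. So the image measure is zero. Since $F(T-X)$ is a bounded function of $\Gamma^\top X$ for each $T$, we get $\kappa*F=0$.

(b) The bound follows from $\|F\|\le1$. Replacing $\Gamma$ by $O\Gamma$, with $O$ orthogonal, replaces $F(X)$ by $F(O^\top X)$. This leaves $w$ unchanged, because $\kappa_1$ and $\omega$ are invariant. Every semi-orthogonal matrix has the form $O\Gamma$.

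(c) We work with $k$ columns. Suppose the central subspace $S$ has dimension less than $k$. The image of $\kappa_1(X)dX$ under $X\mapsto P_SX$ has Fourier transform $\psi(P_S\Xi)=0$. As in (a), this gives $\kappa_1*F=0$.

Now suppose $\dim S\ge k$. By Lemma S1.1, there are $a_1,\dots,a_k\in\mathcal H$ and linearly independent vectors $\xi_j\in\operatorname{supp}\widehat f_{a_j}$. The support of a tensor product of distributions is the product of their supports. So the full rank matrix $(\xi_1,\dots,\xi_k)$ lies in the support of the Fourier transform of $\langle F,a_1\otimes\cdots\otimes a_k\rangle$.

Since $\psi>0$ near this matrix, $\kappa_1*F$ is not identically zero. It is continuous and $\omega>0$, so $w>0$. ∎

### S2.2 Proof of Proposition 3.1 and Theorem 3.1

The exponential factor in (4) is at most one, so $E|H(\chi)|\le\|\kappa_\chi\|_{L^1}\|\kappa_1\|_{L^1}$. Given $(K,\Gamma)$ and the predictors, this factor has expectation $\langle F(\mathbf X),F(\mathbf X')\rangle$. By Condition C1, integrating over the predictors cancels $q$. Fubini's theorem and Lemma 3.1(a) then give

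$$
E\{H(\chi)\mid K,\Gamma\}=\int\langle(\kappa_\chi*F)(T),(\kappa_1*F)(T)\rangle\,\omega(T)\,dT=w\,\chi([\Gamma]).
$$

This proves Proposition 3.1.

For Theorem 3.1, take $\psi=\psi_\infty$ and $\omega>0$. The distribution of the data determines $q$, and hence every $E\{H(\chi)\}$. By Lemma 3.1(c), the version of $E\{H(1)\}$ with $k$ columns is positive exactly when $\Pr(d_i\ge k)>0$. This proves (a).

Define the finite measure $\nu(A)=E[w\,1\{[\Gamma]\in A\}]$. By (5), its integrals against all smooth functions are identified, so $\nu$ is identified. We have $w>0$ exactly when $d_i=d$, and in that case $S_i=[\Gamma]$. Thus $\nu(A)>0$ exactly when $\Pr(S_i\in A)>0$. This proves (b).

Under Condition C2, Lemma 3.1 shows that $w$ is positive and independent of $S_i$. Therefore $\nu=E(w)\mu$, which proves (c). ∎

### S2.3 Proof of Theorem 3.2

Let $b_1,\dots,b_d$ be random vectors in $\mathbb R^p$. Let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs, independent of these vectors. Generate $y\in\{-1,1\}$ with probability $\{1+yu(x)\}/2$, where

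$$
u(x)=\frac1{2d}\sum_{k=1}^d\varepsilon_k\sin(b_k^\top x). \tag{8}
$$

The central subspace is contained in the span of the $b_k$. By Lemma S1.1, it equals this span when the $b_k$ are linearly independent.

Given the predictors, the responses of a cluster have probability $2^{-m}E\prod_j\{1+y_ju(x_j)\}$. Expand the product and average over the signs. A term survives only if each index $k$ occurs an even number of times. Since $m\le2d-1$, such a term involves at most $d-1$ distinct indices. Hence *the distribution of the data depends only on the laws of the proper subfamilies of $(b_1,\dots,b_d)$.*

We combine this with a familiar fact. If $d$ independent fair bits are conditioned on their parity, then any $d-1$ of them remain independent and fair.

(a) Let $\sigma$ be uniform on $\{-1,1\}^d$ subject to $\prod_k\sigma_k=\tau$. The two models have $\tau=1$ and $\tau=-1$. Define $s\in\{-1,1\}^{d+1}$ by $s_1=1$ and $s_{k+1}=s_k\sigma_k$, and set

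$$
b_k=s_ke_k-s_{k+1}e_{k+1}=s_k(e_k-\sigma_ke_{k+1}).
$$

The factors $s_k$ can be absorbed into the $\varepsilon_k$, and $e_k-\sigma_ke_{k+1}$ depends on $\sigma_k$ alone. So the two models give the same distribution to the data.

To check Condition C2, factor the matrix with columns $e_k-e_{k+1}$ as $QB$, with $Q$ semi-orthogonal and $B$ invertible. Take $\Gamma=\operatorname{diag}(s,1,\dots,1)Q$. Then $b_k^\top x=(B^\top\Gamma^\top x)_k$, so the link depends only on $\varepsilon$. It is independent of $\Gamma$ and has the same law in both models.

The central subspace is the orthogonal complement of $s$ within $\mathbb R^{d+1}$. For $k<l$, we have $E(s_ks_l)=E(\sigma_k\cdots\sigma_{l-1})$. This equals $\tau$ if $(k,l)=(1,d+1)$, and zero otherwise. Thus, on $\mathbb R^{d+1}$,

$$
E(P_i)=\frac{d\,I_{d+1}-\tau(e_1e_{d+1}^\top+e_{d+1}e_1^\top)}{d+1}.
$$

The leading $d$-dimensional eigenspace is unique and is spanned by $e_1-\tau e_{d+1},e_2,\dots,e_d$. The two values of $\tau$ give a principal angle of $\pi/2$.

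(b) Let $J$ be uniform among the subsets of $\{1,\dots,d\}$ of even size in one model, and of odd size in the other. Put $t_k=1\{k\in J\}/\sqrt{2d}$. Let $O$ be an independent, uniformly distributed $d\times d$ orthogonal matrix, and set

$$
(b_1,\dots,b_d)=\big(O(I_d-tt^\top)^{1/2};\ t^\top;\ 0\big).
$$

This matrix is semi-orthogonal. For any fixed matrix $M$, the law of $OM$ depends only on $M^\top M$. Given $t$, the law of a set of columns therefore depends only on the corresponding entries of $t$. So proper subfamilies have the same law in both models.

Take $\Gamma=(\varepsilon_1b_1,\dots,\varepsilon_db_d)$. The link is then the non-random one defined by

$$
u_0(z)=(2d)^{-1}\sum_{k=1}^d\sin z_k.
$$

Finally, $\|P_ie_{d+1}\|^2=|J|/(2d)$, so the two supports are disjoint.

(c) Let $A$ be the $d\times d$ skew-symmetric matrix with ones above the diagonal. Work in $\mathbb R^d\subset\mathbb R^p$, and take $J$ as in (b). Set $b_k=Ae_k$ for $k\in J$, and $b_k=e_k$ otherwise. Proper subfamilies again have the same law in both models.

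The determinant of $(b_1,\dots,b_d)$ is the principal minor of $A$ indexed by $J$. It is zero when $|J|$ is odd, by skew-symmetry. It is one when $|J|$ is even, because the Pfaffian equals one by induction and expansion along the first row. ∎

### S2.4 Proof of Proposition 3.2

Fix $c\ge1$. We first construct probability measures $\tau,\tau'$ on $(0,1]$ such that

$$
\int a^k\,d\tau=c\int a^k\,d\tau',\qquad k=1,\dots,m. \tag{9}
$$

For $0<\delta<1/m$, Lagrange interpolation at the nodes $\delta,1/m,2/m,\dots,1$ gives a signed measure $\lambda$ with $\int Q\,d\lambda=Q(0)$ for all polynomials $Q$ of degree at most $m$. As $\delta\to0$, the weight at $\delta$ tends to one and the other weights tend to zero.

Take the first $\delta$ in a fixed null sequence for which $(c-1)\lambda^-$ has mass at most one. Add an atom at 1 to $(c-1)\lambda^-$ to obtain a probability measure $\tau$. Then $\tau'=\{\tau+(c-1)\lambda\}/c$ is a probability measure, and (9) holds. For $0<c<1$, apply this construction to $1/c$ and exchange $\tau$ and $\tau'$. The construction is measurable in $c$.

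Now choose a measurable orthonormal basis $\Gamma(S)$ of each subspace $S$, and let $c(S)=(d\mu'/d\mu)(S)\in(0,\infty)$. Generate binary responses with mean $a\,u_0\{\Gamma(S)^\top x\}$. In the first model, draw $S$ from $\mu$ and then $a$ from the measure $\tau$ associated with $c(S)$. In the second model, use $\mu'$ and $\tau'$. Since $a>0$, the central subspace is $S$.

Expand $\prod_j[1+y_ja\,u_0\{\Gamma(S)^\top x_j\}]$ in powers of $a$. The constant term is one. By (9), every other term has the same expectation in both models. ∎

### S2.5 Proof of Theorem 4.1

Both $\kappa_\chi$ and $\kappa_1$ are polynomials times $\varphi_h$. Moreover,

$$
\|T-X\|^2+\|T-X'\|^2+\|T\|^2\ge3\Big\|T-\frac{X+X'}3\Big\|^2+\frac{\|X\|^2+\|X'\|^2}3.
$$

The integral in (4) is therefore bounded by a polynomial times $\exp\{-(\|X\|^2+\|X'\|^2)/(6h)\}$. Since $1/(6h)>c_1$, Condition C3 implies that $H(\chi)$ is bounded.

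By (5) and Condition C2, $E\{H(\chi)\}=E(w)\mu(\chi)$ with $E(w)>0$. The central limit theorem and the delta method give the stated limit, jointly over any finite set of polynomials. Near a matrix with the stated eigenvalue gap, the leading eigenprojection is a smooth function of the matrix. So $(P_0,\Sigma)$ is a smooth function of the first two moments of $P_i$, and the delta method applies again.

Finally, let $q=q_\vartheta$ be normal, and choose $c_1<c_2<1/(6h)$. For $\vartheta$ near its true value $\vartheta_0$, the function $1/q_\vartheta$ and its first two derivatives in $\vartheta$ are bounded by a constant times $\exp\{c_2(\|X\|^2+\|X'\|^2)\}$. Hence $H(\chi;\vartheta)$ and these derivatives are uniformly bounded. A Taylor expansion gives

$$
\frac1n\sum_iH_i(\chi;\widehat\vartheta)=\frac1n\sum_iH_i(\chi;\vartheta_0)+E\{\partial_\vartheta H(\chi;\vartheta_0)\}^\top(\widehat\vartheta-\vartheta_0)+o_p(n^{-1/2}).
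$$

The sample mean and covariance are asymptotically linear, so the preceding argument still applies. ∎

### S2.6 Proof of Theorem 4.2 and Corollary 4.1

Below, $C$ denotes a constant that depends only on $p$, $d$ and $\zeta$. The main step is a quantitative version of Lemma 3.1(a).

**Lemma S2.1.** For every 1-Lipschitz $\chi$ and every $R\ge1$,

$$
\sup_T\big\|(\kappa^R_\chi*F)(T)-\chi([\Gamma])(\kappa_1^R*F)(T)\big\|\le C/R.
$$

*Proof.* By invariance we may take $\Gamma=(I_d;0)$. Subtracting a constant, we may assume $\chi([\Gamma])=0$. Write $X=(U;V)$ and $\Xi=(A;D)$, where $U$ and $A$ are $d\times d$, and let $\ell=(p-d)d$. Since $F$ depends only on the upper block and $\|F\|\le1$, it suffices to prove that

$$
\int|J(U)|\,dU\le C/R,\qquad\text{where }J(U)=\int\kappa_\chi^R(U;V)\,dV.
$$

Let $z_U(Y)=\int\zeta(U/R;V)e^{\mathrm i\langle Y,V\rangle}dV$. This function vanishes when $\|U\|>R$. For every $N$, it and each of its derivatives in $Y$ are $O\{(1+\|Y\|)^{-N}\}$, uniformly in $U$ and $R$. By (3),

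$$
J(U)=\frac1{(2\pi)^{pd}}\iint\chi([\Xi])\,\psi_\infty(\Xi)\,e^{\mathrm i\langle A,U\rangle}R^\ell z_U(RD)\,dA\,dD.
$$

Singular matrices $A$ form a null set. We write $J=J_1+J_2$, according to whether $\|DA^{-1}\|_{\mathrm{op}}>1$ or $\|DA^{-1}\|_{\mathrm{op}}\le1$.

*The first region.* Here some unit vector $v$ has $\|Av\|<\|Dv\|$. The smallest eigenvalue of $\Xi^\top\Xi$ is thus at most $2\|D\|^2$, and

$$
\psi_\infty(\Xi)\le e^{-\|\Xi\|^2}e^{-1/(2\|D\|^2)}\le Ce^{-\|\Xi\|^2}\|D\|^{pd+1}.
$$

Also $|z_U(RD)|\le C(R\|D\|)^{-pd-1}$ and $|\chi|\le\sqrt{2d}$. Hence $|J_1(U)|\le CR^{\ell-pd-1}1\{\|U\|\le R\}$. Since $\ell+d^2=pd$, we obtain $\int|J_1|\le C/R$.

*The second region.* Substitute $D=BA/R$, so that $dD=R^{-\ell}|\det A|^{p-d}dB$. Now $[\Xi]=[(I_d;B/R)]$ does not depend on $A$, and

$$
J_2(U)=\frac1{(2\pi)^{pd}}\int_{\|B\|_{\mathrm{op}}\le R}\chi\big([(I_d;B/R)]\big)\left\{\int a_{B,U}(A)e^{\mathrm i\langle A,U\rangle}dA\right\}dB,
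$$

where

$$
a_{B,U}(A)=\psi_\infty(A;BA/R)\,|\det A|^{p-d}\,z_U(BA).
$$

The singular values of $B/R$ are the tangents of the principal angles between $[(I_d;B/R)]$ and $[\Gamma]$. The Lipschitz property therefore gives $|\chi([(I_d;B/R)])|\le\sqrt2\|B\|/R$.

In this region $\Xi^\top\Xi=A^\top GA$, where $G=I_d+B^\top B/R^2$ lies between $I_d$ and $2I_d$. Put $k=d^2+1$. Each derivative in $A$ of order at most $k$ of $\psi_\infty(A;BA/R)|\det A|^{p-d}$ is bounded, uniformly in $B$ and $R$, by

$$
C(1+\|A\|+\|A^{-1}\|)^C\exp(-\|A\|^2-\|A^{-1}\|^2/2).
$$

In particular, this factor extends smoothly by zero to singular $A$.

Next, $1+\|B\|\le(1+\|BA\|)(1+\|A^{-1}\|)$. With $N=k+\ell+2$, each derivative of $z_U(BA)$ in $A$ of order at most $k$ is thus bounded by

$$
C(1+\|B\|)^k(1+\|BA\|)^{-N}\le C(1+\|B\|)^{-\ell-2}(1+\|A^{-1}\|)^N.
$$

So $a_{B,U}$ and its derivatives up to order $k$ have $L^1$ norm at most $C(1+\|B\|)^{-\ell-2}$. Integrating by parts in $A$, with $U$ fixed, gives

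$$
|J_2(U)|\le\frac CR(1+\|U\|)^{-k}\int\|B\|(1+\|B\|)^{-\ell-2}\,dB.
$$

The integral over $B\in\mathbb R^\ell$ is finite and $k>d^2$. Hence $\int|J_2|\le C/R$. ∎

*Proof of Theorem 4.2(a).* Let $\mathcal L_1=\mathcal L\cup\{1\}$. All functions in this class are bounded by $\sqrt{2d}$. As in Section S2.2,

$$
E\{H^R(\chi)\mid K,\Gamma\}=\int_{\|T\|\le R}\langle\kappa_\chi^R*F,\kappa_1^R*F\rangle\,\varphi_1(T)\,dT.
$$

Since $|\zeta(X/R)-1|\le C\|X\|/R$, we have $\|\kappa_1^R-\kappa_1\|_{L^1}\le C/R$. The mass of $\varphi_1$ outside $\|T\|\le R$ is also at most $C/R$. Lemma S2.1 and Condition C2 therefore give

$$
\sup_{\chi\in\mathcal L_1}|E\{\widehat\nu(\chi)\}-E(w)\mu(\chi)|\le C/R. \tag{10}
$$

Inserting (3) into the definition of $H_i^R$, we can write $H_i^R(\chi)=\int\chi([\Xi])\psi_\infty(\Xi)h_i(\Xi)\,d\Xi$. The random functions $h_i$ are independent and do not depend on $\chi$. They vanish unless $\|\mathbf X_i\|,\|\mathbf X_i'\|\le2R$, and they satisfy $|h_i|\le C/q_R$. Hence

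$$
E\sup_{\chi\in\mathcal L_1}|\widehat\nu(\chi)-E\widehat\nu(\chi)|
\le\sqrt{2d}\int\psi_\infty(\Xi)\,E\Big|\frac1n\sum_ih_i(\Xi)-Eh_1(\Xi)\Big|\,d\Xi\le\frac C{q_R\sqrt n}. \tag{11}
$$

Let $\delta_n=\sup_{\chi\in\mathcal L_1}|\widehat\nu(\chi)-E(w)\mu(\chi)|$. For every $\mu'$, the criterion (7) differs from $E(w)W_1(\mu',\mu)$ by at most $(1+\sqrt{2d})\delta_n$. The criterion is continuous on a compact set, so it has a minimizer. Comparing $\widehat\mu_R$ with $\mu$ gives

$$
E(w)\,W_1(\widehat\mu_R,\mu)\le2(1+\sqrt{2d})\,\delta_n.
$$

The result follows from (10) and (11). ∎

*Proof of Theorem 4.2(b).* Let $N=\lceil6R\rceil$. Define $s_R$ to be the degree $N$ Taylor polynomial of the sine function on $[-R,R]$, and the sine function itself elsewhere. Then

$$
\sup_z|s_R(z)-\sin z|\le\frac{R^{N+1}}{(N+1)!}\le2^{-N}.
$$

Use the binary link with mean $(2d)^{-1}\{\sum_{k<d}\sin z_k+s_R(z_d)\}$. As $R\to\infty$, it converges uniformly to the link with mean $u_0$, so the signal strengths converge too. The limit is positive by Lemma 3.1(c), and we call it $2w_*$. For $R\ge R_*$, the modified link has signal strength at least $w_*$, and in particular $d_i=d$.

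Both models of Lemma S1.2 with this link thus belong to $\mathcal M(w_0)$. They agree on the event that all predictors have norm less than $R$. The laws $Q,Q'$ of the full sample therefore satisfy $\int\min(dQ,dQ')\ge1/2$. By the triangle inequality, the two risks of any estimator sum to at least

$$
W_1(\mu,\mu')\int\min(dQ,dQ')\ge\frac{\sqrt2}{2(mN+1)}.
$$

The larger risk is at least half of this, which proves the claim. ∎

*Proof of Corollary 4.1.* We have $q_R\ge b^{-2d}\exp\{-2db(2R)^\beta\}$. Take $R=a(\log n)^{1/\beta}$. For small $a$ and large $n$, we get $q_R\ge n^{-1/4}$, and part (a) gives the upper bound. For large $a$, we get $nm\Pr(\|X_{ij}\|\ge R)\to0$, and part (b) gives the lower bound.

If $q$ is estimated, decrease $a$ in the upper bound so that also $q_R\ge n^{-\delta/4}$. The functions $h_i$ then change uniformly by $O_p(n^{-\delta}q_R^{-2})=O_p(n^{-\delta/2})$, which is negligible. ∎

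### S2.7 Proof of Theorem 4.3

The signal strength is a constant $w>0$. Given $\Gamma_i$, the first $2d$ observations are independent of $Z_i$. So (5) gives $E(U_i\mid Z_i,\Gamma_i)=wP_i$, and hence $E(U_i\mid Z_i)=wE(P_i\mid Z_i)$. By Theorem 4.1, $U_i$ is bounded.

Stone (1977) proved that nearest neighbor averages with $k_n\to\infty$ and $k_n/n\to0$ converge in mean square to the regression function. His result holds for every distribution of a Euclidean regressor and a square integrable response. Write $\widehat M$ for the average and $M=E(P\mid Z)$. Then $E\|\widehat M/w-M\|\to0$.

Since $\widehat P$ maximizes $\langle\widehat M,\cdot\rangle$ over projections of rank $d$, the excess risk satisfies

$$
0\le2E\langle M,P^*-\widehat P\rangle\le2E\langle M-\widehat M/w,P^*-\widehat P\rangle\le2\sqrt{2d}\,E\|M-\widehat M/w\|.
$$

The right side tends to zero. ∎

### S2.8 Proof of Theorem 5.1

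(a) Fix $r\ge1$. For $0<\delta<\rho$, let $\eta$ be a smooth radial probability density on $\mathbb R^p$ supported in $\{\|x\|\le\delta\}$. Use the window

$$
\psi(\Xi)=\det(\Xi^\top\Xi)^r\prod_{j=1}^d\widehat\eta(\xi_j),
$$

and let $\omega$ be uniform on the matrices whose columns all have norm less than $\rho-\delta$.

Every polynomial $\chi$ of degree at most $r$ is admissible, and $\kappa_\chi$ is a linear combination of derivatives of $\prod_j\eta(x_j)$. The integral in (4) thus vanishes unless all $2d$ predictors lie in $\mathcal B$. So the proof of (5) remains valid.

Suppose $w>0$ for some $\delta$. Any competing model has the same value $w=E\{H(1)\}$, and hence the same moments of $P_i$ up to degree $r$. Moments of all orders determine a law on the compact set $\mathrm{Gr}(p,d)$. It therefore suffices to show that if $w=0$ for every $\delta$, then the link has a polynomial direction.

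Let $g_\delta$ be the convolution of $g$ with the $d$-dimensional marginal of $\eta$. On functions of $Z=\Gamma^\top T$, the operator $\det(\partial_T^\top\partial_T)$ acts as $\det(\partial_Z)^2$, the square of Cayley's $\Omega$ operator. Therefore

$$
(\kappa_1*F)(T)=\pm\{\det(\partial_Z)^{2r}g_\delta^{\otimes d}\}(\Gamma^\top T).
$$

If $w=0$ for every $\delta$, then letting $\delta\to0$ gives

$$
\det(\partial_Z)^{2r}\{g(z_1)\otimes\cdots\otimes g(z_d)\}=0\quad\text{weakly on }\{\|z\|<\rho\}^d. \tag{12}
$$

For $a\in\mathcal H$ and a test function $\phi$ on $\{\|z\|<\rho\}$, consider the linear functional

$$
Q\mapsto\int\langle g(z),a\rangle\,Q(-\nabla)\phi(z)\,dz
$$

on the polynomial ring $\mathbb C[t_1,\dots,t_d]$. The common kernel of these functionals is $\mathcal I=\{Q:Q(\nabla)g=0\text{ weakly}\}$. This is an ideal, and it is closed under complex conjugation.

The functionals separate the points of $\mathcal A=\mathbb C[t]/\mathcal I$. Their $d$-fold tensor products therefore separate the points of the algebraic tensor power $\mathcal A^{\otimes d}$. By (12), the polynomial $\det^{2r}$ is zero in $\mathcal A^{\otimes d}$.

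Let $\mathcal Z\subset\mathbb C^d$ be the zero set of $\mathcal I$. Evaluation at a point of $\mathcal Z$ is a linear functional on $\mathcal A$. Hence any $d$ points of $\mathcal Z$ have determinant zero, and $\mathcal Z$ spans a proper subspace of $\mathbb C^d$. This subspace is closed under conjugation, so some real $v\ne0$ satisfies $v^\top t=0$ on $\mathcal Z$. By Hilbert's Nullstellensatz, $(v^\top t)^N\in\mathcal I$ for some $N$. Thus $v$ is a polynomial direction.

(b) After an orthogonal change of coordinates in $\mathbb R^d$, which does not change $[\Gamma_i]$, the polynomial direction is $e_d$. The ball is convex, so on it $g$ is almost everywhere a polynomial of bounded degree in $z_d$. Now apply Lemma S1.2 with $R=\rho$. ∎

### S2.9 Proof of Proposition 5.1

Write $u(x)=r_i(\Gamma_i^\top x)$, and let $\phi$ be the characteristic function of the errors. Given predictors $x_1,\dots,x_d,x_1',\dots,x_d'$, the expectation of $\exp\{\mathrm it\sum_{j\le d}(y_{i,d+j}-y_{ij})\}$ is

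$$
|\phi(t)|^{2d}\,E\exp\Big[\mathrm it\sum_{j=1}^d\{u(x_j')-u(x_j)\}\Big].
$$

This is continuous in the predictors, so it is identified at every predictor value. Setting $x_j'=x_j$ identifies the nonzero factor $|\phi(t)|^{2d}$.

Divide by this factor, set $x_j'=x_j+v_j/t$, and let $t\to\infty$. Dominated convergence identifies $E\exp\{\mathrm i\sum_jv_j^\top\nabla u(x_j)\}$ for all $v_1,\dots,v_d$. So the joint law of the gradients at any $d$ points is identified.

The subspace $S_i$ is the span of all the gradients of $u$. If $d_i\ge1$, then some $d_i\times d_i$ minor of $(\nabla u(x_1),\dots,\nabla u(x_d))$ is a nonzero analytic function of $(x_1,\dots,x_d)$. These $d$ gradients therefore span $S_i$ for almost every choice of points. The same holds trivially if $d_i=0$.

By Fubini's theorem, for almost every choice of points the gradients span $S_i$ almost surely. Choosing points that work for two competing models shows that they have the same law of $S_i$. ∎

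### S2.10 Proof of Proposition 5.2

(a) Differences of predictors within a cluster identify $\Delta$. Split $2d+2$ observations into two blocks of size $d+1$. In each block, center the predictors at their block mean and retain the first $d$ observations. Call the resulting predictor matrices $D$ and $D'$.

These matrices do not involve $\alpha_i$ and have a positive joint density. They are independent of the block means of the errors, each of which has law $N_p\{0,\Delta/(d+1)\}$. Let $\lambda$ be the law of the $p\times d$ matrix whose columns all equal one such mean. Regressing the exponential factor in (4), computed from the retained responses, on $(D,D')$ identifies

$$
E\langle(\lambda*F)(D),(\lambda*F)(D')\rangle
$$

for almost all values of $(D,D')$.

A further Gaussian convolution in each argument replaces $\Delta$ by $\|\Delta\|_{\mathrm{op}}I_p$. Then $\widehat\lambda(\Xi)=\exp(-c\|\sum_j\xi_j\|^2)$ for some $c>0$, which is positive and invariant. Integrating against the kernels in (4) identifies $E\{w\chi([\Gamma])\}$ for the window $\psi_\infty\widehat\lambda$ and every smooth $\chi$. The same construction works with $k\le d$ columns. The argument of Section S2.2 now applies.

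(b) Consider the conditional law of $(X_{ij}-X_{i1})_{j=2}^{d+1}$ given the responses. It is weakly continuous in the responses, so it is identified at every point of their support. At equal responses, $X_{i2}-X_{i1}\sim N_p(0,2\Delta)$, which identifies $\Delta$.

Dividing characteristic functions by the Gaussian factor then identifies the law of $\Gamma_iV$, where $V$ has columns $v(y_j)-v(y_1)$ for $j=2,\dots,d+1$. By assumption, $V$ is invertible for some responses in the support. For these responses, $\Gamma_iV$ has rank $d$ in every model consistent with the data, so its column space is $[\Gamma_i]$. This identifies the law of $[\Gamma_i]$, and hence that of $\Delta^{-1}[\Gamma_i]$. ∎
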